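# Limits of Modularity Maximization in Networks with Strong Community Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity clustering is known to admit no multiplicative approximation unless P = NP. The gaps behind that theorem tend to zero, so it says nothing about networks with pronounced communities. We prove large gaps for such networks. Under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish simple graphs of maximum modularity at least $0.818$ from those of maximum modularity at most $0.596$. This rules out additive error $0.22$, while the best known algorithm has error $0.379$. More generally, one function $\Gamma$, the modularity of Gaussian space, describes both sides of the problem. When the optimum is at least $c$, it is hard to exceed $\Gamma(2c/(1+c))$, and for large $c$ semidefinite rounding comes arbitrarily close to $\Gamma(c)$. For optimum $1-\varepsilon$, the best achievable modularity is $1-\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$, with the constant determined up to a factor of two. We also show that this last statement fails if small non-expanding sets can be found efficiently.

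## I. Introduction

Social, biological and technological networks often split into groups with many internal links and few external ones. The usual way to recover such a *community structure* (CS) is to search for a partition of high Newman–Girvan modularity [1]. Computing the maximum modularity $Q_{OPT}$ is NP-hard [2], so one has to settle for approximation.

Dinh, Li and Thai [3] proved that no positive multiplicative factor can be guaranteed unless P = NP. Their reductions separate $Q_{OPT}=0$ from a value that vanishes as the network grows. They conjectured that some constant additive error is also hard to achieve.

Two questions arise. How large an error is unavoidable? And if a network has a very good CS, can any efficient method do much better than semidefinite programming (SDP)? We address both under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [4].

- We prove a *hardness gap at every modularity level* $c\in(0,1)$, on simple unweighted graphs. It rules out additive error $0.22$ and multiplicative factor $0.73$, even when $Q_{OPT}>0.8$.
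- We show that *SDP rounding is optimal up to a factor of two in the deficit $1-Q_{OPT}$*. Once the deficit $\varepsilon$ is below an absolute constant, no efficient algorithm guarantees more than SDP rounding does at deficit $\varepsilon/2$.
- We show that *an assumption about small-set expansion is necessary* for our bound at small deficits. An efficient algorithm for finding small non-expanding sets would beat that bound.

SSEH is a stronger assumption than the one in [3]. The factor of two also remains, so we do not determine the exact threshold.

**Related work.** The additive error $0.468$ of [3] was reduced to $0.42084$ by Kawase, Matsui and Miyauchi [5], and then to $0.3790$ by García-Soriano and Miyauchi [6]. We know of no published explicit lower bound on this error. The APX-hard instances of DasGupta and Desai [7] have modularity about $1/n$. In [8], the same authors apply small-set expansion algorithms to modularity and ask about the converse direction. Our reduction gives such a converse for polynomial-time algorithms.

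The closest earlier work is by Raghavendra, Steurer and Tulsiani [9, Thm. 3.5]. They show that, under SSEH, a partition into sets of expansion $\varepsilon+o(\varepsilon)$ is hard to tell apart from the expansion profile of Gaussian noise $\varepsilon/2$. Part (b) of our Corollary 1, and hence some unspecified additive gap, can also be derived from their theorem. Our Theorem 1 holds at every noise rate with no $o(\varepsilon)$ term, which yields the explicit constants. It also bounds all communities jointly, so that the same function $\Gamma$ governs both the hardness and the algorithm. We take the use of permutation-invariant tuples from [4], [9]. Our YES-case partition is Broder's min-hash rule [10].

**Organization.** Section II fixes notation and lists the tools we use. Section III proves the hardness results, and Section IV gives the nearly matching algorithm. Section V examines the hypothesis, and Section VI concludes.

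## II. Preliminaries

Let $G=(V,E)$ have $m$ edges, adjacency matrix $A$ and degrees $d_i$. Put $\pi(C)=\sum_{i\in C}d_i/2m$. A CS is a partition $\mathcal C$ of $V$, and its modularity is

$$Q(\mathcal C)=\sum_{C\in\mathcal C}\Big(\frac{\mathbf 1_C^{T}A\mathbf 1_C}{2m}-\pi(C)^2\Big).$$

Let $Q_q$ be the maximum over partitions with at most $q$ communities. By [7, Lemma 2.1], $Q_q\ge(1-1/q)Q_{OPT}$, so

$$Q_{OPT}\le Q_q+1/q. \tag{1}$$

**Small-set expansion.** Let $W$ be a symmetric stochastic matrix on a finite set $V_0$ with the uniform measure. Write $W(S,S)$ for the probability that one step from a uniform starting point begins and ends in $S$. The problem $\mathrm{SSE}(\eta,\delta)$ asks to distinguish two cases:

- YES: some set $S$ of measure $\delta$ has $W(S,S)\ge(1-\eta)\delta$.
- NO: every set $S$ of measure $\delta$ has $W(S,S)\le\eta\delta$.

Here $\delta|V_0|$ is an integer, which we may assume is at least 2. SSEH states that for every $\eta>0$ there is a $\delta>0$ for which this problem is NP-hard [4].

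In a NO instance, for any $\Lambda\ge1$,

$$W(U,U)\le2\Lambda^2\eta\delta\quad\text{whenever $U$ has measure at most }\Lambda\delta. \tag{2}$$

If $U$ has measure below $\delta$, this follows by enlarging $U$. Otherwise, a random subset of $U$ of measure $\delta$ contains any given pair of its points with probability at least $1/(2\Lambda^2)$.

**Noise stability.** For a finite set $\Omega$, a *$\rho$-correlated pair* in $\Omega^R$ consists of a uniform $x$ and a point $x'$ formed coordinate by coordinate, independently. Each coordinate is copied from $x$ with probability $\rho$ and is drawn afresh otherwise. In $\mathbb R^R$, the term means jointly Gaussian standard vectors with $\mathbb E\,x'x^T=\rho I$.

Let $\Delta_q$ be the set of probability vectors of length $q$. For a map $F$ from either kind of space to $\Delta_q$, define

$$S_F(\rho)=\mathbb E\langle F(x),F(x')\rangle,\qquad \mathrm{val}_\rho(F)=S_F(\rho)-\|\mathbb EF\|^2.$$

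The Efron–Stein or Hermite expansion gives

$$S_F(\rho)=\sum_{l\ge0}w_l\rho^l,\qquad w_l\ge0,\quad\sum_l w_l\le1,\quad w_0=\|\mathbb EF\|^2. \tag{3}$$

For $\rho\in[0,1]$, the *modularity of Gaussian space* is

$$\Gamma(\rho)=\sup\{\mathrm{val}_\rho(h)\ :\ R,q\ge1,\ h:\mathbb R^R\to\Delta_q\text{ measurable}\}.$$

By (3), $\Gamma$ is nondecreasing and convex, and $0\le\Gamma(\rho)\le\rho$.

**Invariance.** For $F:[q]^R\to\Delta_q$, the *influences* are the numbers $\frac12\mathbb E(F_j(x)-F_j(x^{(i)}))^2$, where $x^{(i)}$ is $x$ with coordinate $i$ drawn afresh. We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [11] in the form given by Isaksson and Mossel [12]:

> For $q\ge2$, $\rho\in(0,1)$ and $\gamma>0$, there is $\tau_0=\tau_0(q,\rho,\gamma)>0$ such that the following holds for all $R$. If every influence of $F:[q]^R\to\Delta_q$ is at most $\tau_0$, then some $h:\mathbb R^{(q-1)R}\to\Delta_q$ has $\|\mathbb Eh-\mathbb EF\|_1\le\gamma$ and $|S_h(\rho)-S_F(\rho)|\le\gamma$.

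Every such $F$ therefore satisfies

$$\mathrm{val}_\rho(F)\le\Gamma(\rho)+3\gamma. \tag{4}$$

## III. Hardness of Approximation

**Theorem 1.** *For all $c\in(0,1)$ and $\gamma>0$ there is $\eta>0$ with the following property. For every fixed $\delta$, a deterministic polynomial-time reduction maps instances of $\mathrm{SSE}(\eta,\delta)$ to simple unweighted graphs so that*

- *a YES instance gives $Q_{OPT}\ge c-\gamma$;*
- *a NO instance gives $Q_{OPT}\le\Gamma\big(\frac{2c}{1+c}\big)+\gamma$.*

*Under SSEH, distinguishing these two cases is NP-hard.*

We build a weighted network in Subsection A and remove its weights in Subsection B. Subsection C evaluates the gap.

### A. The Gap in Weighted Graphs

We describe a weighted network on $k$ nodes by a symmetric nonnegative matrix $(a_{ij})$ whose entries sum to 1. A *fractional CS* with $r$ communities is a map $f:[k]\to\Delta_r$. Its value is

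$$Q(f)=\sum_{i,j}a_{ij}\langle f(i),f(j)\rangle-\Big\|\sum_{i,j}a_{ij}f(i)\Big\|^2.$$

When every $f(i)$ is a standard basis vector, this is the usual modularity.

**Lemma 1.** *Let $c\in(0,1)$ and $\gamma\in(0,\frac12)$, and put $\rho_0=2c/(1+c)$ and $q=\lceil1/\gamma\rceil$. There is $\eta>0$ such that, for every fixed $\delta$, an instance of $\mathrm{SSE}(\eta,\delta)$ can be mapped in polynomial time to a weighted network with these properties:*

- *for a YES instance, some CS has modularity at least $c-7\gamma$;*
- *for a NO instance, every fractional CS with $q$ communities has value at most $\Gamma(\rho_0)+5\gamma$.*

*Proof.* Note that $\rho_0/(2-\rho_0)=c$. Choose constants in the following order.

1. Take a rational $\rho\in(0,\rho_0)$ with $\rho/(2-\rho)\ge c-\gamma$. Define $\alpha\in(0,1)$ by $\rho=(1-\alpha)^2\rho_0$.
2. Take $\tau\in(0,1)$ with $3\tau^2\le\tau_0(q,\rho_0,\gamma)$, and put $\Lambda=5q^2/(\alpha\tau^2)$.
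3. Take $\eta\in(0,\gamma]$ with $16q^2\Lambda^2\eta/\tau^3\le\gamma$.

None of these depends on $\delta$. Put $R=\lceil q/\delta\rceil$, so that $q\le R\delta\le2q$.

*Reduction.* Let $\Omega=V_0\times[q^2]$, and call the second component of a point its *label*. Let $N$ be the Markov operator on $\Omega$ that moves the first component by $W$ and keeps the label. The nodes of the network are the multisets of $R$ points of $\Omega$. The weight of an ordered pair of nodes is the probability that the following experiment outputs it.

- Draw a $\rho$-correlated pair $\omega,\omega'\in\Omega^R$.
- Move each of the $2R$ coordinates independently by $N$, obtaining $\xi,\xi'$.
- Output the multisets of entries of $\xi$ and of $\xi'$.

Since $R$ is a constant, all weights can be computed in polynomial time.

($\rightarrow$) Let $S$ witness a YES instance. Define the *rank* of a point of $\Omega$ to be its label if its first component is in $S$, and $\infty$ otherwise. Group the multisets by their smallest rank.

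The community of rank $\infty$ has measure $(1-\delta)^R\le e^{-q}$. Every other community has measure at most $R\delta/q^2\le2/q$. Hence the squared measures sum to at most $2/q\le2\gamma$.

Let $r_i,r_i'$ be the ranks of $\xi_i,\xi_i'$, and put $\rho'=(1-2\eta)\rho$. By Cauchy–Schwarz,

$$\mathbb E(W\mathbf 1_S)^2\ge W(S,S)^2/\delta\ge(1-2\eta)\delta.$$

So for every finite rank $l$,

$$\Pr[r_i=l]=\Pr[r_i'=l]=\frac{\delta}{q^2},\qquad\Pr[r_i=r_i'=l]\ge\frac{\rho'\delta}{q^2}.$$

Inclusion–exclusion gives $\Pr[\min(r_i,r_i')=l]\le(2-\rho')\delta/q^2$. Therefore

$$\Pr[r_i=r_i'\mid\min(r_i,r_i')=l]\ge\frac{\rho'}{2-\rho'},$$

and this also holds trivially for $l=\infty$.

Condition on all $R$ values $\min(r_i,r_i')$, and pick a coordinate $i$ at which this value is smallest. If $r_i=r_i'$, the two multisets lie in the same community. The coordinates are independent, so this event has probability at least

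$$\frac{\rho'}{2-\rho'}\ge\frac{\rho}{2-\rho}-4\eta\ge c-5\gamma.$$

The modularity is thus at least $c-7\gamma$.

($\leftarrow$) Consider a NO instance. A fractional CS with $q$ communities is a function $f:\Omega^R\to\Delta_q$ that is invariant under permuting coordinates.

Define $g(\omega)=\mathbb Ef(\xi)$, where the $\xi_i$ are drawn independently as follows. With probability $\alpha$, the point $\xi_i$ is uniform in $\Omega$. Otherwise it is an $N$-step from $\omega_i$. Since $N$ preserves the uniform measure and $\rho=(1-\alpha)^2\rho_0$, we have

$$Q(f)=\mathrm{val}_{\rho_0}(g). \tag{5}$$

The invariance principle does not apply to $g$ directly, because $|\Omega|$ grows with the input. We first show that a single coordinate almost never changes $g$ by much. We then pass to a random alphabet of size $q$.

*Step 1: large changes are rare.* We claim that for all $i\in[R]$ and $j\in[q]$,

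$$\Pr\big[|g_j(\omega)-g_j(\omega^{(i)})|>2\tau\big]\le8\Lambda^2\eta\delta/\tau. \tag{6}$$

Fix all coordinates of $\omega$ except the $i$th. Let $\varphi:\Omega\to[-1,1]$ be the function $x\mapsto\mathbb E[f_j(\xi)\mid\xi_i=x]$ minus its mean over uniform $x$. As a function of $\omega_i$, $g_j$ equals a constant plus $(1-\alpha)(N\varphi)(\omega_i)$.

To bound $\varphi$, condition on the set $Z\subseteq[R]\setminus\{i\}$ of coordinates for which the uniform option was taken. Condition also on the values of $\xi$ outside $Z\cup\{i\}$. With $\xi_i$ taken uniform, $f_j$ becomes a symmetric function of $|Z|+1$ independent uniform variables, with variance at most 1. Its centered one-variable projections are orthogonal and have equal norms. Each therefore has squared norm at most $1/(|Z|+1)$.

The function $\varphi$ is an average of such projections, and $|Z|$ is binomial with parameters $R-1$ and $\alpha$. By Jensen's inequality,

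$$\mathbb E\varphi^2\le\mathbb E\frac1{|Z|+1}\le\frac1{\alpha R}\le\frac\delta\alpha.$$

Let $X=\{|N\varphi|>\tau\}$ and $Y=\{|\varphi|>\tau/2\}$. As $N$ is an $L^2$ contraction, $X\cup Y$ has measure at most $5\delta/(\alpha\tau^2)$ in $\Omega$. Within each layer $V_0\times\{l\}$, its relative measure is thus at most $\Lambda\delta$.

Since $|\varphi|\le1$, an $N$-step from any point of $X$ lands in $Y$ with probability at least $\tau/2$. Applying (2) to $X\cup Y$ in each layer and averaging over the layers gives

$$\frac\tau2\Pr[\omega_i\in X]\le2\Lambda^2\eta\delta.$$

A change larger than $2\tau$ requires the old or the new value of $\omega_i$ to lie in $X$. This proves (6).

*Step 2: a random alphabet.* Draw independent uniform points $u_{i,s}\in\Omega$ for $i\in[R]$ and $s\in[q]$. Define $F^u:[q]^R\to\Delta_q$ by

$$F^u(x)=g(u_{1,x_1},\dots,u_{R,x_R}).$$

If $x,x'$ are $t$-correlated and $u$ is random, the two arguments of $g$ form a $\big(t+\frac{1-t}q\big)$-correlated pair in $\Omega^R$. Use this with $t=\rho_0$ and with $t=0$. By (3) and (5),

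$$\mathbb E_u\,\mathrm{val}_{\rho_0}(F^u)=S_g\Big(\rho_0+\frac{1-\rho_0}q\Big)-S_g\Big(\frac1q\Big)\ge Q(f)-\frac1q. \tag{7}$$

Let $p_{ij}(u)$ be the probability that $|F_j^u(x)-F_j^u(x^{(i)})|>2\tau$. The corresponding influence of $F^u$ is at most $2\tau^2+p_{ij}(u)$.

If resampling leaves $x_i$ unchanged, there is no change in $F^u$. Otherwise, for random $u$, the two arguments of $g$ are distributed as $(\omega,\omega^{(i)})$. Hence (6) gives

$$\mathbb E_u\sum_{i,j}p_{ij}(u)\le Rq\cdot\frac{8\Lambda^2\eta\delta}\tau\le\gamma\tau^2.$$

By Markov's inequality, with probability at least $1-\gamma$ all influences of $F^u$ are at most $3\tau^2\le\tau_0$. In that event (4) applies. In every event $\mathrm{val}_{\rho_0}(F^u)\le1$. So the left side of (7) is at most $\Gamma(\rho_0)+4\gamma$, and $Q(f)\le\Gamma(\rho_0)+5\gamma$. ∎

### B. The Gap in Simple Graphs

We replace each node by a block of vertices, and each weight by a pseudorandom graph of that density.

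*Proof of Theorem 1.* Let $a=(a_{ij})$ be the $k$-node network of Lemma 1. Take a prime $p$, polynomially bounded in $k$, with $3k^2/\sqrt p\le\gamma$. The graph $G$ has vertex set $[k]\times\mathbb F_p^2$, so it has $n=kp^2$ vertices. Join distinct vertices $(i,u)$ and $(j,v)$ when

$$u_1v_1+u_2v_2\bmod p\ \in\ \{0,1,\dots,\lfloor a_{ij}p\rfloor-1\}.$$

This graph is simple.

Expand the indicator of the displayed set in the characters of $\mathbb F_p$. The constant coefficient is within $1/p$ of $a_{ij}$. By Parseval and Cauchy–Schwarz, the absolute values of the other coefficients sum to at most $\sqrt p$. For a nontrivial character $\chi$, the matrix $(\chi(u_1v_1+u_2v_2))_{u,v}$ has orthogonal rows and operator norm $p$.

Let $J$ be the all-ones matrix of order $p^2$. Allowing 1 for the omitted loops, we get

$$A=a\otimes J+H,\qquad\|H\|\le k(p^{3/2}+p)+1\le3kp^{3/2}.$$

In particular, $n\|H\|\le\gamma p^4$.

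Given a CS $\mathcal C$ of $G$, let $f(i)$ list the fractions of block $i$ that lie in the various communities. Each of the quantities

$$|\mathbf 1^TH\mathbf 1|,\qquad\sum_{C\in\mathcal C}|\mathbf 1_C^TH\mathbf 1_C|,\qquad\sum_{C\in\mathcal C}|\mathbf 1_C^TH\mathbf 1|$$

is at most $n\|H\|$. They bound the errors in the total weight, the internal weight and the community volumes, respectively. The entries of $a\otimes J$ sum to $p^4$, so $Q(\mathcal C)=Q(f)+O(\gamma)$ with an absolute implied constant.

For a YES instance, keeping the blocks whole gives $Q_{OPT}\ge c-O(\gamma)$. For a NO instance, Lemma 1 and (1) give $Q_{OPT}\le\Gamma(\rho_0)+O(\gamma)$. Rescaling $\gamma$ completes the proof. ∎

### C. Explicit Gaps

We bound $\Gamma$ by applying Borell's inequality to one community at a time, as is done in [6] for correlation clustering.

**Lemma 2.** *We have $\Gamma(0.9)\le0.595$. Moreover, as $\theta\to0$,*

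$$1-\Gamma(\cos\theta)\ge(1-o(1))\,\theta\sqrt{\ln(1/\theta)/\pi}.$$

*Proof.* Let $x,x'$ be standard Gaussians with correlation $\rho=\cos\theta\in(0,1)$. Let $\Phi$ be their distribution function, and put $b=\tan(\theta/2)$. Define

$$\beta(\mu)=\Pr[x\le\Phi^{-1}(\mu)<x'].$$

Then $\beta(0)=\beta(1)=0$ and $\beta'(\mu)=1-2\Phi(b\,\Phi^{-1}(\mu))$, so $\beta$ is concave.

Borell's inequality [13] states that a $[0,1]$-valued function of mean $\mu$ on Gaussian space has noise stability at most $\mu-\beta(\mu)$. Apply it to each coordinate of a map $h$ into $\Delta_q$. The means $\mu_j$ sum to 1, so

$$1-\mathrm{val}_\rho(h)\ge\sum_j\big(\beta(\mu_j)+\mu_j^2\big)\ge\inf_{0<\mu\le1}\Big(\frac{\beta(\mu)}\mu+\mu\Big). \tag{8}$$

Owen's formula [14], followed by Jensen's inequality for the measure $ds/(1+s^2)$, gives

$$\beta(\Phi(-t))=\frac1\pi\int_0^b\frac{e^{-t^2(1+s^2)/2}}{1+s^2}\,ds\ \ge\ \frac\theta{2\pi}\,e^{-t^2b/\theta}. \tag{9}$$

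*The case $\rho=0.9$.* By (8), it suffices to show that $\psi(\mu)=\beta(\mu)+\mu^2-0.405\mu$ is nonnegative on $[0,1]$. The function $\psi(\mu)-\mu^2$ is concave, so for $s\in[0,1]$,

$$\psi((1-s)u+sv)\ge(1-s)\psi(u)+s\psi(v)-s(1-s)(v-u)^2.$$

We also have $(1-s)y^2+sz^2\ge s(1-s)(y+z)^2$ for all real $y,z$. Thus $\psi\ge0$ on $[u,v]$ whenever $\psi(u),\psi(v)\ge0$ and $\sqrt{\psi(u)}+\sqrt{\psi(v)}\ge v-u$.

Here $\theta=0.45102\ldots$ and $b=1/\sqrt{19}$, so the right side of (9) is at least $0.0717e^{-0.509t^2}$. This gives the following values.

| $t$ | $\mu=\Phi(-t)$, rounded | $\beta(\mu)\ge$ | $\sqrt{\psi(\mu)}\ge$ |
|---|---|---|---|
| $\infty$ | 0 | 0 | 0 |
| 2.0 | 0.02275 | 0.00936 | 0.025 |
| 1.6 | 0.05480 | 0.01948 | 0.016 |
| 1.4 | 0.08076 | 0.02643 | 0.015 |
| 1.2 | 0.11507 | 0.03445 | 0.032 |
| 0.8 | 0.21186 | 0.05176 | 0.103 |
| $-\infty$ | 1 | 0 | 0.771 |

Every two consecutive rows satisfy the condition, which proves the first claim.

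*The case $\theta\to0$.* Put $\mu_0=\theta\ln(1/\theta)=\Phi(-t_0)$, so that $t_0=(1+o(1))\sqrt{2\ln(1/\theta)}$. For $\mu\ge\mu_0$, the expression in (8) is at least $\mu_0$, which exceeds the claimed bound.

For $\mu\le\mu_0$, concavity gives $\beta(\mu)/\mu\ge\beta(\mu_0)/\mu_0$. We have $\mu_0\le e^{-t_0^2/2}/(t_0\sqrt{2\pi})$ and $b/\theta=\frac12+O(\theta^2)$. By (9),

$$\frac{\beta(\mu_0)}{\mu_0}\ge(1-o(1))\frac{\theta t_0}{\sqrt{2\pi}}=(1-o(1))\,\theta\sqrt{\frac{\ln(1/\theta)}\pi}.\qquad∎$$

From now on, write

$$D(\varepsilon)=\sqrt{\frac{\varepsilon\ln(1/\varepsilon)}{2\pi}}.$$

**Corollary 1.** *Under SSEH, the following problems are NP-hard on simple unweighted graphs.*

*(a) Distinguishing $Q_{OPT}\ge0.818$ from $Q_{OPT}\le0.596$. In particular, it is NP-hard to achieve additive error $0.22$ or multiplicative factor $0.73$, even given that $Q_{OPT}>0.8$.*

*(b) For each small fixed $\varepsilon>0$, distinguishing $Q_{OPT}\ge1-\varepsilon$ from $Q_{OPT}\le1-(1-o(1))D(\varepsilon)$, where $o(1)\to0$ as $\varepsilon\to0$.*

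*Proof.* For (a), apply Theorem 1 with $c=9/11$ and $\gamma=10^{-4}$. Then $2c/(1+c)=0.9$, and Lemma 2 gives the gap. On a graph with $Q_{OPT}\ge0.818$, either approximation would return a CS of modularity above $0.596$.

For (b), take $c=1-\varepsilon+\varepsilon^2$ and $\gamma=\varepsilon^2$. Then $2c/(1+c)=\cos\theta$ with $\theta=(1+o(1))\sqrt\varepsilon$, and Lemma 2 applies again. ∎

## IV. A Nearly Matching Algorithm

Every map in the definition of $\Gamma$ can serve as a rounding scheme for the SDP of [3]. The analysis below extends to such maps the one given in [5] for hyperplanes and in [6] for Frieze–Jerrum rounding [15]. As is customary, we ignore the arbitrarily small errors in solving the SDP and in sampling Gaussians.

**Algorithm 1** (rounding with a map $h:\mathbb R^R\to\Delta_q$).

1. Maximize $\frac1{2m}\sum_{i,j}\big(A_{ij}-\frac{d_id_j}{2m}\big)\langle v_i,v_j\rangle$ over unit vectors $v_i\in\mathbb R^n$ with nonnegative inner products.
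2. Draw an $R\times n$ matrix $Z$ of independent standard Gaussians.
3. Independently for each vertex $i$, choose its community from the distribution $h(Zv_i)$.

**Theorem 2.** *For all $c\in[0,1)$ and $\gamma>0$, a randomized polynomial-time algorithm, given a graph with $Q_{OPT}\ge c$, returns a CS $\mathcal C$ with*

$$\mathbb E\,Q(\mathcal C)\ge Q_{OPT}-\sup_{c\le\rho\le1}\big(\rho-\Gamma(\rho)\big)-\gamma.$$

*There is an absolute constant $c^*<1$ such that this bound is at least $\Gamma(c)-\gamma$ for all $c\ge c^*$. Moreover, $\Gamma(1-\varepsilon)\ge1-(2+o(1))D(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Define

$$z_+=\sum_{i,j}\frac{A_{ij}}{2m}\langle v_i,v_j\rangle,\qquad z_-=\sum_{i,j}\frac{d_id_j}{4m^2}\langle v_i,v_j\rangle.$$

The SDP is a relaxation, so $z_+-z_-\ge Q_{OPT}$. In particular, $c\le z_+\le1$.

Distinct vertices $i,j$ share a community with probability $S_h(\langle v_i,v_j\rangle)$. By convexity of $S_h$ on $[0,1]$, the expected fraction of internal edges is at least $S_h(z_+)$. By (3), any two vertices, equal or not, share a community with probability at most $\|\mathbb Eh\|^2+\langle v_i,v_j\rangle$. Therefore

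$$\mathbb E\,Q(\mathcal C)\ge\mathrm{val}_{z_+}(h)-z_-\ge Q_{OPT}-\big(z_+-\mathrm{val}_{z_+}(h)\big).$$

Take a grid of spacing $\gamma/2$ in $[c,1]$, starting at $c$. For each grid point $\rho$, fix a map $h_\rho$ with $\mathrm{val}_\rho(h_\rho)\ge\Gamma(\rho)-\gamma/2$. By density in $L^2$, each $h_\rho$ can be a step function with a finite rational description. This finite list does not depend on the input.

Round with $h_\rho$ for the largest grid point $\rho\le z_+$. Since $\mathrm{val}_{z_+}(h_\rho)\ge\mathrm{val}_\rho(h_\rho)$, the first claim follows.

Next, partition $\mathbb R^q$ into cells $K_1,\dots,K_q$ according to the largest coordinate, as in [15]. Let $\mathrm{per}$ denote Gaussian surface area. On every facet of $K_j$, the inward unit normal has $j$th coordinate $1/\sqrt2$. Gaussian integration by parts thus gives $\mathbb E[x_j\mathbf 1_{K_j}(x)]=\mathrm{per}(K_j)/\sqrt2$. Summing over $j$,

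$$\sum_j\mathrm{per}(K_j)=\sqrt2\,\mathbb E\max_jx_j\le2\sqrt{\ln q}.$$

Ledoux's inequality [16] states that $\Pr[x\in K,\ x'\notin K]\le\theta\,\mathrm{per}(K)/\sqrt{2\pi}$ for a $\cos\theta$-correlated Gaussian pair. Hence

$$\Gamma(\cos\theta)\ge1-\theta\sqrt{\frac{2\ln q}\pi}-\frac1q.$$

Take $q=\lceil1/\theta\rceil$ and $\cos\theta=1-\varepsilon$, so that $\theta=(1+o(1))\sqrt{2\varepsilon}$. This proves the last claim.

Finally, $\rho-\Gamma(\rho)$ is concave and tends to 0 at both ends of $[0,1]$. By Lemma 2 it is positive at $0.9$. It therefore has a maximizer $c^*\in(0,1)$ and is nonincreasing on $[c^*,1]$. For $c\ge c^*$ the supremum in the theorem equals $c-\Gamma(c)$, which gives the remaining claim. ∎

Put $c=1-\varepsilon\ge c^*$. Since $2c/(1+c)\le1-\varepsilon/2$, Theorems 1 and 2 place the best efficient guarantee between $\Gamma(1-\varepsilon)$ and $\Gamma(1-\varepsilon/2)$, assuming SSEH and NP $\not\subseteq$ BPP. As $\varepsilon\to0$, the smallest achievable deficit lies between $(1-o(1))D(\varepsilon)$ and $(2+o(1))D(\varepsilon)$.

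## V. Is the Hypothesis Needed?

We now show that an algorithm for finding small non-expanding sets would remove the logarithm from $D(\varepsilon)$. So an unconditional proof of Corollary 1(b) would also show that the search version of small-set expansion is intractable unless P = NP. The random-walk argument follows ideas of Arora, Barak and Steurer [17] and of Raghavendra and Schramm [18].

**Theorem 3.** *Suppose that for some $\eta\in(0,\frac12)$ and every fixed $\delta\in(0,\frac12]$, a polynomial-time algorithm takes a YES instance of $\mathrm{SSE}(\eta,\delta)$ and finds a set $S$ of measure $\delta$ with $W(S,S)>\eta\delta$. Then, for every small fixed $\varepsilon$, a polynomial-time algorithm takes a simple graph with $Q_{OPT}\ge1-\varepsilon$ and finds a CS of modularity $1-O(\sqrt\varepsilon)$. The implied constant depends only on $\eta$.*

*Proof.* Discard isolated vertices. An optimal CS $\mathcal C^*$ cuts at most an $\varepsilon$ fraction of the edges, and each of its communities has $\pi(C)\le\sqrt\varepsilon$.

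We remove one new community at a time. Let $V'$ be the set of remaining vertices, and put $w=\pi(V')$. If $w\le\varepsilon^{1/4}$, make $V'$ the last community and stop.

Otherwise define a walk $P$ on $V'$. With probability $\frac12$ it stays put. With probability $\frac12$ it picks a random neighbor in $G$, and moves there only if that neighbor is in $V'$. This walk is reversible for $\pi/w$, and its spectrum lies in $[0,1]$. Norms and expectations below use the measure $\pi/w$.

*Finding a non-expanding function.* Let $t=\lfloor\eta w/(2\varepsilon)\rfloor$. Let $\delta$ be the power of $\frac12$ in the interval $\big[\frac{2\sqrt\varepsilon}{\eta w},\frac{4\sqrt\varepsilon}{\eta w}\big)$. For small $\varepsilon$ we have $t\ge1$ and $\delta\le\frac12$, and only finitely many values of $\delta$ can occur.

Replace each $v\in V'$ by $d_v/\delta$ copies. Let $W$ take a $P^t$-step and then choose a uniform copy of the endpoint. This matrix is symmetric and stochastic.

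List the copies community by community according to $\mathcal C^*$, and cut the list into $1/\delta$ equal intervals. A $W$-step can leave its interval only if it changes community or starts in a community that was split. The probability of this is at most

$$\frac{t\varepsilon}w+\frac{\sqrt\varepsilon}{\delta w}\le\eta.$$

Some interval therefore witnesses a YES instance.

Run the assumed algorithm, and let $f(v)$ be the fraction of the copies of $v$ in its output. Then $\mathbb Ef=\delta$, $\|f\|^2\le\delta$ and $\langle f,P^tf\rangle>\eta\delta$.

*Extracting a community.* Put $f_j=P^jf$. By Cauchy–Schwarz, $\|f_j\|^2\ge\|f_t\|^2\ge\eta^2\delta$ for all $j\le t$. By telescoping, some $j<t$ satisfies

$$\langle f_j,(I-P)f_j\rangle\le\|f_j\|^2-\|f_{j+1}\|^2\le\delta/t.$$

Let $y=\max(f_j-\eta^2/4,\,0)$. Its support has measure at most $4\delta/\eta^2$. Since $y^2\ge f_j^2-\eta^2f_j/2$, we have $\|y\|^2\ge\eta^2\delta/2$. Truncation does not increase the Dirichlet form, so $\langle y,(I-P)y\rangle\le\delta/t$.

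The sweep in Cheeger's inequality now finds a nonempty level set $T\subseteq\operatorname{supp}y$ whose escape probability under $P$ is at most

$$\sqrt{\frac{2\langle y,(I-P)y\rangle}{\|y\|^2}}\le\frac2{\eta\sqrt t}=O\big(\sqrt{\varepsilon/w}\big).$$

Make $T$ a community and remove it. It has $\pi(T)\le4\delta w/\eta^2=O(\sqrt\varepsilon)$. Its removal cuts an $O(\pi(T)\sqrt{\varepsilon/w})$ fraction of the edges.

*Total loss.* Over all rounds, $\sum\pi(T)/\sqrt w\le\int_0^1x^{-1/2}dx=2$. So an $O(\sqrt\varepsilon)$ fraction of the edges is cut. The squared measures of the communities sum to at most $\max_T\pi(T)+\sqrt\varepsilon=O(\sqrt\varepsilon)$. ∎

## VI. Conclusion

Under SSEH, modularity clustering is hard to approximate even in simple networks with strong communities. The best additive error achievable in polynomial time then lies between $0.22$ and $0.379$. This gives a conditional, quantitative form of the conjecture in [3]. At high modularity, SDP rounding is optimal up to a factor of two in the deficit.

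That factor comes from the YES case. A multiset changes community when its best-ranked point disappears, and also when a better-ranked point arrives. We leave open whether Theorem 1 holds with $\Gamma(c)$ in place of $\Gamma(2c/(1+c))$. If it does, the optimal additive error is exactly $\max_\rho(\rho-\Gamma(\rho))$.

## References

[1] M. E. J. Newman and M. Girvan, "Finding and evaluating community structure in networks," *Phys. Rev. E*, vol. 69, 2004.

[2] U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski and D. Wagner, "On modularity clustering," *IEEE Trans. Knowl. Data Eng.*, vol. 20, 2008.

[3] T. N. Dinh, X. Li and M. T. Thai, "Network clustering via maximizing modularity: Approximation algorithms and theoretical limits," arXiv:1602.01016, 2016.

[4] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *Proc. STOC*, 2010.

[5] Y. Kawase, T. Matsui and A. Miyauchi, "Additive approximation algorithms for modularity maximization," *J. Comput. Syst. Sci.*, 2021; arXiv:1601.03316.

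[6] D. García-Soriano and A. Miyauchi, "Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems," arXiv:2609.35453, 2026.

[7] B. DasGupta and D. Desai, "On the complexity of Newman's community finding approach for biological and social networks," *J. Comput. Syst. Sci.*, vol. 79, 2013.

[8] B. DasGupta and D. Desai, "On a connection between small set expansions and modularity clustering in social networks," arXiv:1111.3048.

[9] P. Raghavendra, D. Steurer and M. Tulsiani, "Reductions between expansion problems," in *Proc. CCC*, 2012; arXiv:1011.2586.

[10] A. Z. Broder, "On the resemblance and containment of documents," in *Proc. Compression and Complexity of Sequences*, 1997.

[11] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

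[12] M. Isaksson and E. Mossel, "Maximally stable Gaussian partitions with discrete applications," *Israel J. Math.*, vol. 189, 2012.

[13] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[14] D. B. Owen, "Tables for computing bivariate normal probabilities," *Ann. Math. Statist.*, vol. 27, 1956.

[15] A. Frieze and M. Jerrum, "Improved approximation algorithms for MAX k-CUT and MAX BISECTION," *Algorithmica*, vol. 18, 1997.

[16] M. Ledoux, "Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space," *Bull. Sci. Math.*, vol. 118, 1994.

[17] S. Arora, B. Barak and D. Steurer, "Subexponential algorithms for unique games and related problems," in *Proc. FOCS*, 2010.

[18] P. Raghavendra and T. Schramm, "Gap amplification for small-set expansion via random walks," in *Proc. APPROX/RANDOM*, 2014.
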